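\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spn}{span}

\title{Convergence of the empirical covariance matrix\\
in log-concave ensembles, without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_N$ be independent copies of an isotropic log-concave
random vector in $\R^n$. Adamczak, Litvak, Pajor and Tomczak-Jaegermann
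proved that for $N\ge C(\eps)n$ their empirical covariance matrix is
within $\eps$ of the identity, outside an event of probability
$e^{-c\sqrt n}$. We give a short proof of this theorem in its full
quantitative form, with the optimal rate $\sqrt{n/N}$, and of its
extension to $p$-th moments, $p\ge2$. The chaining argument is replaced
by an induction on the number of columns of a submatrix. At each step we
delete the column on which a top singular vector is smallest.

\medskip\noindent
AMS Classification: primary 52A23, 60B20; secondary 46B09, 60E15

\noindent
Keywords: log-concave measures, empirical covariance matrix, norms of
submatrices, decoupling
\end{abstract}

\section{Introduction}

Let $X$ be a centered random vector in $\R^n$ with an invertible
covariance matrix, and let $X_1,\dots,X_N$ be independent copies of $X$.
After a linear change of variables the covariance matrix is the identity.
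We are interested in the sample sizes for which
\begin{equation}\label{goal}
 \Big\|\frac1N\sum_{i=1}^N X_i\otimes X_i-\Id\Big\|\le\eps
\end{equation}
is very likely. Work on volume algorithms led Kannan, Lov\'asz and
Simonovits to the following problem.

\smallskip\noindent
{\bf Question} (\cite{KLS}). {\em Suppose that $X$ is uniform on a convex
body or, more generally, log-concave. How large must $N$ be for
\eqref{goal} to hold with high probability?}
\smallskip

For fixed $\eps$, the bound in \cite{KLS} was of order $n^2$. Bourgain
\cite{B} lowered it to $n\log^3n$, Rudelson \cite{R} to $n\log^2n$, and
Paouris \cite{P} to $n\log n$. Aubrun \cite{A} reached the order $n$ for
unconditional bodies. The question was settled by Adamczak, Litvak, Pajor
and Tomczak-Jaegermann \cite[Theorem 4.1]{ALPT}: for $\eps\in(0,1)$ and
$t\ge1$, inequality \eqref{goal} holds with probability at least
$1-e^{-ct\sqrt n}$ as soon as
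\begin{equation}\label{old}
 N\ge Ct^4\eps^{-2}\log^2(2t^2\eps^{-2})\,n .
\end{equation}
They later obtained the sharp dependence $\eps^{-2}$ on the accuracy
\cite{ALPT2}. This note gives a simpler proof. It shows that
$N\ge Ct^2\eps^{-2}n$ suffices (Theorem \ref{cov}), and it also covers
the second main result of \cite{ALPT}, on $p$-th moments (Theorem
\ref{mom}).

The difficulty lies in a problem about random matrices. Let $A$ be the
matrix with columns $X_1,\dots,X_N$, and let $A_m$ be the largest norm of
a submatrix formed by $m$ of its columns. A truncation argument going
back to \cite{B} reduces \eqref{goal} to the estimate
\begin{equation}\label{sparse}
 A_m\le C\Big(\max_{i\le N}|X_i|+\sqrt m\log\frac{2N}m\Big).
\end{equation}
In \cite{ALPT} this is proved by chaining. A sparse vector $z$ is cut
into blocks according to the size of its coordinates, each block gets a
net with its own mesh and $\ell_\infty$ constraint, and the contributions
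to $|Az|^2$ from within the blocks and between them are bounded
separately. This method was streamlined by Talagrand
\cite[Section 9.4]{Tal} and developed for heavy tails by Mendelson and
Paouris \cite{MP}, Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann
\cite{GLPT}, and Tikhomirov \cite{Tik}. All these arguments retain an
approximation at many scales. So does the dimension-free version of
Zhivotovskiy \cite{Z}, where a variational principle handles the
truncated part and chaining handles the rest. The barrier method of
Srivastava and Vershynin \cite{SV} needs no chaining and gives $N$ of
order $n$. However, it bounds the expected error, with a larger power of
$1/\eps$, and does not give the probability estimate above.

We prove \eqref{sparse} by comparing $A_k$ with $A_{k-1}$. Take $k$
columns on which $A_k$ is attained and a unit top eigenvector $z$ of
their Gram matrix. Deleting column $i$ lowers the squared norm by at most
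$A_k^2z_i^2$, so it is enough to find one small coordinate of $z$. If
$A_k^2>2\max|X_i|^2$, then in every row of the eigenvalue equation the
diagonal term accounts for at most half of the total. Adding the rows,
with signs but without weights, bounds $A_k\sum|z_i|$ by a decoupled
expression that a single $1/2$-net controls. The result is
$A_k\min|z_i|\le C\log(2N/k)$, and summing the squares over $k\le m$
gives \eqref{sparse}. This is the content of Lemmas \ref{del} and
\ref{span}, which replace the whole chaining argument.

Several ingredients come from earlier work. The closest is that of
Vershynin \cite{V1,V2}, who tests one group of sample vectors against a
net in the span of another, as we do in Lemma \ref{span}. He works under
weaker moment assumptions and obtains a weak-$\ell_2$ form of the
submatrix estimate in \cite{V1}, and the $\ell_2$ form up to iterated
logarithms in \cite{V2}. Removing the diagonal terms is one source of the
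loss there; for an eigenvector it costs a factor $2$. Decoupling by a
random partition is classical and appears in \cite[Lemma 3.2]{ALPT}.
Repeated deletion of the smallest entry of a Perron vector is a known
device in spectral graph theory; see Nikiforov \cite{Nik}. The passage
from \eqref{sparse} to \eqref{goal} by truncation and Bernstein's
inequality follows \cite[Section 4.3]{ALPT} and \cite{ALPT2}. What is
new, as far as we know, is the recursion of Lemma \ref{del} and the
resulting proof of \eqref{sparse}.

Section \ref{prelim} lists the standard facts that we use. Section
\ref{norm} proves the bound on $A_m$, and Section \ref{kls} derives the
two main theorems from it.

\section{Notation and preliminaries}\label{prelim}

We write $|\cdot|$ for the Euclidean norm and for cardinality,
$\|\cdot\|$ for the operator norm, and $x\otimes x$ for the map
$y\mapsto\la x,y\ra x$. The letters $C,c$ stand for positive absolute
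constants, and $C_p,c_p$ for positive constants depending only on $p$.
Their values may differ between occurrences.

A random vector $X$ in $\R^n$ is \emph{isotropic} if $\E X=0$ and
$\E X\otimes X=\Id$. Such a vector is \emph{log-concave} if it has a
density $e^{-V}$ with $V\colon\R^n\to(-\infty,\infty]$ convex.
Log-concavity enters only through the next two results, both of which are
also quoted in \cite{ALPT}.

\begin{lemma}[Borell \cite{Bor}]\label{borell}
There is an absolute constant $\psi$ such that every isotropic
log-concave $X$ satisfies
\begin{equation}\label{psi}
 \E\exp\big(|\la X,y\ra|/\psi\big)\le2\qquad\text{for all }y\in S^{n-1}.
\end{equation}
In particular, $\E|\la X,y\ra|^p\le C_p$ for $p\ge1$ and $y\in S^{n-1}$.
\end{lemma}

\begin{lemma}[Paouris \cite{P}; short proof in \cite{ALLOPT}]
\label{paouris}
If $X$ is isotropic and log-concave in $\R^n$, then
$\PP(|X|\ge Cs)\le e^{-s}$ for all $s\ge\sqrt n$.
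\end{lemma}

We also need Bernstein's inequality \cite[Lemma 2.2.9]{vVW} and the usual
properties of nets (see \cite[Chapter 4]{V3}).

\begin{lemma}\label{bernstein}
If $Z_1,\dots,Z_N$ are independent, $0\le Z_i\le b$ and
$\E Z_i^2\le\sigma^2$, then for $u>0$,
\[
 \PP\Big(\Big|\sum_{i=1}^N(Z_i-\E Z_i)\Big|>\sigma\sqrt{2Nu}+bu\Big)
 \le2e^{-u}.
\]
\end{lemma}

\begin{lemma}\label{nets}
For $d\ge1$ and $\delta>0$ the sphere $S^{d-1}$ contains a $\delta$-net
$\cN$ with $|\cN|\le(1+2/\delta)^d$. If $\delta\le1/2$, every seminorm
$f$ satisfies $\max_{S^{d-1}}f\le2\max_\cN f$. If $\delta\le1/4$, every
symmetric matrix $M$ satisfies $\|M\|\le2\max_{y\in\cN}|\la My,y\ra|$.
\end{lemma}

\section{Norms of submatrices of a random matrix}\label{norm}

Given $X_1,\dots,X_N\in\R^n$, put $R=\max_{i\le N}|X_i|$ and $A_0=0$. For
$1\le k\le N$ let
\[
 A_k=\max_{|E|=k}\ \max_{z\in\R^E,\,|z|\le1}\Big|\sum_{i\in E}z_iX_i\Big|
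    =\max_{|E|=k}\ \max_{y\in S^{n-1}}
      \Big(\sum_{i\in E}\la X_i,y\ra^2\Big)^{1/2},
\]
where $E\subset\{1,\dots,N\}$. The two expressions agree because a matrix
and its transpose have the same norm. For disjoint
$I,J\subset\{1,\dots,N\}$, possibly empty, define
\[
 D(I,J)=\max\Big\{\sum_{i\in I}|\la X_i,v\ra|\ :\
          v\in\spn(X_j)_{j\in J},\ |v|\le1\Big\},
\]
and let $D_k$ be the maximum of $D(I,J)$ over all such pairs with
$|I|+|J|=k$.

The first lemma is deterministic.

\begin{lemma}\label{del}
For every $1\le k\le N$,
\[
 A_k^2\le\max\Big\{2R^2,\ A_{k-1}^2+\Big(\frac{8D_k}k\Big)^2\Big\}.
\]
\end{lemma}

\begin{proof}
Write $a=A_k$ and assume that $a^2>2R^2$. Let $E$ be a set of $k$ indices
on which $A_k$ is attained. Then $a^2$ is the top eigenvalue of the Gram
matrix of $(X_i)_{i\in E}$, so there is a unit vector $z\in\R^E$ with
\begin{equation}\label{eig}
 \sum_{j\in E}\la X_i,X_j\ra z_j=a^2z_i\qquad(i\in E).
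\end{equation}
Changing the signs of some of the $X_i$ affects none of the quantities in
the statement, so we may assume that all $z_i\ge0$.

For $J\subset E$ put $w_J=\sum_{j\in J}z_jX_j$. Then $|w_J|\le a$, whence
\[
 aD_k\ge\sum_{i\in E\setminus J}\la X_i,w_J\ra .
\]
Average this over all $J\subset E$. For $i\ne j$, a quarter of these sets
contain $j$ and omit $i$. Using \eqref{eig}, we get
\[
 aD_k\ge\frac14\sum_{\substack{i,j\in E\\ i\ne j}}\la X_i,X_j\ra z_j
 =\frac14\sum_{i\in E}\big(a^2-|X_i|^2\big)z_i
 \ge\frac{a^2}8\sum_{i\in E}z_i .
\]
Hence the smallest coordinate $z_l$ satisfies $az_l\le8D_k/k$. By
\eqref{eig} again, $y=w_E/a$ is a unit vector with $\la X_i,y\ra=az_i$
for $i\in E$. Therefore
\[
 A_{k-1}^2\ge\sum_{i\in E\setminus\{l\}}\la X_i,y\ra^2
 =a^2-(az_l)^2\ge a^2-\Big(\frac{8D_k}k\Big)^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{span}
Let $X_1,\dots,X_N$ be independent random vectors, each satisfying
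\eqref{psi} with the same $\psi>0$, and let $s>0$. With probability at
least $1-e^{-s}$,
\[
 D_k\le2\psi\Big(k\log\frac{40N}k+s\Big)\qquad\text{for all }1\le k\le N.
\]
\end{lemma}

\begin{proof}
Fix disjoint $I,J$ and condition on $(X_j)_{j\in J}$. If the span of
these vectors is $\{0\}$, then $D(I,J)=0$. Otherwise its unit sphere has
a $1/2$-net $\cN$ with $|\cN|\le5^{|J|}$, and
$D(I,J)\le2\max_{v\in\cN}\sum_{i\in I}|\la X_i,v\ra|$. For each
$v\in\cN$, independence and \eqref{psi} bound the conditional expectation
of $\exp(\sum_{i\in I}|\la X_i,v\ra|/\psi)$ by $2^{|I|}$. Thus
$\E\exp(D(I,J)/(2\psi))\le2^{|I|}5^{|J|}$. Summing over the pairs with
$|I|+|J|=k$ gives
\[
 \E\exp\Big(\frac{D_k}{2\psi}\Big)\le\binom Nk7^k
 \le\Big(\frac{20N}k\Big)^k .
\]
By Markov's inequality the stated bound fails for a given $k$ with
probability at most $2^{-k}e^{-s}$. Now sum over $k$.
\end{proof}

\begin{thm}\label{sub}
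Under the assumptions of Lemma \ref{span}, with probability at least
$1-e^{-s}$,
\[
 A_m^2\le2R^2+C\psi^2\Big(s^2+m\log^2\frac{2N}m\Big)
 \qquad\text{for all }1\le m\le N.
\]
\end{thm}

\begin{proof}
Induction using Lemma \ref{del} gives
$A_m^2\le2R^2+\sum_{k\le m}(8D_k/k)^2$. On the event of Lemma \ref{span},
\[
 \frac{D_k}k\le2\psi\Big(\log\frac{40N}m+\log\frac mk+\frac sk\Big).
\]
It remains to note that
$\sum_{k\le m}\log^2(m/k)\le m\int_0^1\log^2x\,dx=2m$ and
$\sum_kk^{-2}\le2$.
\end{proof}

\begin{remark}
Suppose that the $X_i$ are isotropic and log-concave, $N\le e^{\sqrt n}$
and $K\ge1$. Take $s=2K\sqrt n$ and bound $R$ by Lemma \ref{paouris}.
With probability at least $1-e^{-K\sqrt n}$ we obtain
$A_m\le CK(\sqrt n+\sqrt m\log(2N/m))$ for all $m$, and in particular
$\|A\|\le CK(\sqrt n+\sqrt N)$. This is \cite[Theorem 3.6]{ALPT}.
\end{remark}

\section{The question of Kannan, Lov\'asz and Simonovits}\label{kls}

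From now on $X_1,\dots,X_N$ are independent copies of an isotropic
log-concave vector $X$ in $\R^n$. For $p\ge2$ and $y\in S^{n-1}$ write
\[
 \Delta_p(y)=\frac1N\sum_{i=1}^N|\la X_i,y\ra|^p-\E|\la X,y\ra|^p .
\]

\subsection{Approximation of the covariance matrix and of moments}

\begin{thm}\label{cov}
For all $n,N\ge1$ and $t\ge1$, with probability at least
$1-e^{-t\sqrt n}$,
\[
 \Big\|\frac1N\sum_{i=1}^NX_i\otimes X_i-\Id\Big\|
 \le C\Big(t\sqrt{\frac nN}+\frac{t^2n}N\Big).
\]
In particular, for $\eps\in(0,1)$, inequality \eqref{goal} holds with
this probability whenever $N\ge Ct^2\eps^{-2}n$.
\end{thm}

\begin{thm}\label{mom}
Let $p\ge2$, $\eps\in(0,1)$ and $t\ge1$. If
\begin{equation}\label{size}
 N\ge C_p\,t^p\eps^{-2}\log(2/\eps)\,n^{p/2},
\end{equation}
then $\sup_{y\in S^{n-1}}|\Delta_p(y)|\le\eps$ with probability at least
$1-e^{-t\sqrt n}$.
\end{thm}

\begin{remark}
These statements contain Theorems 4.1 and 4.2 of \cite{ALPT}. The first
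of those assumes \eqref{old}. The second assumes
$N\ge C_pt^{2p}\eps^{-2}\log^{2p-2}(2t^2\eps^{-2})\,n^{p/2}$ and gives
probability $1-e^{-c_pt\sqrt n}$. Up to the value of the constant, each
of these assumptions implies ours.
\end{remark}

Both theorems follow from one estimate for finitely many directions.

\begin{prop}\label{finite}
Let $p\ge2$ and $s\ge\sqrt n$, and let $\cN\subset S^{n-1}$ be a fixed
set with $|\cN|\le e^{3s^2}$. With probability at least $1-e^{-s}$,
\begin{equation}\label{finbound}
 \max_{y\in\cN}|\Delta_p(y)|\le C_p\Big(\frac s{\sqrt N}+\frac{s^p}N\Big).
\end{equation}
\end{prop}

\begin{proof}
Define the truncation level $B$ by $B^p=\sqrt N/s$. For $y\in\cN$ put
\[
 \xi_i=|\la X_i,y\ra|,\qquad Z_i=\xi_i^p\ind{\xi_i\le B},\qquad
 E=\{i:\xi_i>B\}.
\]
Then
\begin{equation}\label{three}
 N|\Delta_p(y)|\le\Big|\sum_{i=1}^N(Z_i-\E Z_i)\Big|
 +N\,\E\,\xi_1^p\ind{\xi_1>B}+\sum_{i\in E}\xi_i^p .
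\end{equation}

We have $0\le Z_i\le B^p$ and $\E Z_i^2\le C_p$. Apply Lemma
\ref{bernstein} with $u=6s^2$ and take a union bound. Outside an event of
probability $2e^{-3s^2}\le2e^{-3s}$, the first term in \eqref{three} is
at most $C_ps\sqrt N$ for every $y\in\cN$. The second term is at most
$NB^{-p}\,\E\xi_1^{2p}\le C_ps\sqrt N$.

For the third term, use Lemma \ref{paouris} at level $3s+\log N$ for each
$X_i$, and Theorem \ref{sub} with $3s$ in place of $s$. Outside an event
of probability $2e^{-3s}$,
\begin{equation}\label{good}
 R\le C(s+\log N),\qquad
 A_m^2\le2R^2+Cs^2+Cm\log^2\frac{2N}m\quad(1\le m\le N).
\end{equation}
The inequality $x\le b+x^{p+1}/b^p$, valid for all $x,b>0$, gives with
$b=B^2/2$
\[
 C\log^2\frac{2N}m
 \le\frac{B^2}2+\frac{C_ps^2}N\log^{2p+2}\frac{2N}m
 \le\frac{B^2}2+\frac{C_ps^2}m .
\]
If $E$ is nonempty, take $m=|E|$, so that
$mB^2\le\sum_{i\in E}\xi_i^2\le A_m^2$. Then \eqref{good} yields
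$A_m^2\le2R^2+C_ps^2+A_m^2/2$, and hence $A_m\le C_p(s+\log N)$. Since
$p\ge2$,
\[
 \sum_{i\in E}\xi_i^p\le\Big(\sum_{i\in E}\xi_i^2\Big)^{p/2}\le A_m^p
 \le C_p\big(s^p+\sqrt N\big).
\]
As $s\ge1$, the three bounds add up to \eqref{finbound}, and the
exceptional events have total probability at most $4e^{-3s}\le e^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cov}]
Take a $1/4$-net $\cN$ of $S^{n-1}$ with $|\cN|\le9^n\le e^{3n}$. By
Lemma \ref{nets} the norm in question is at most $2\max_\cN|\Delta_2|$.
Apply Proposition \ref{finite} with $p=2$ and $s=t\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mom}]
Write $\Delta_p=f^p-g^p$, where $f$ and $g$ are the seminorms
\[
 f(y)=\Big(\frac1N\sum_{i=1}^N|\la X_i,y\ra|^p\Big)^{1/p},\qquad
 g(y)=\big(\E|\la X,y\ra|^p\big)^{1/p}.
\]
By Lemma \ref{borell} there is $L\ge2$, depending only on $p$, such that
$g^p+1\le(L/2)^p$ on $S^{n-1}$. Put $\delta=\eps/(1+2pL^p)$, take a
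$\delta$-net $\cN$ with $|\cN|\le(3/\delta)^n$, and apply Proposition
\ref{finite} with $s=t\sqrt{n\log(3/\delta)}\ge t\sqrt n$. The right-hand
side of \eqref{finbound} is at most $\delta$ once
$N\ge C_p(s^2\delta^{-2}+s^p\delta^{-1})$. This follows from
\eqref{size} with a large enough constant, because
$\log^{p/2}(3/\delta)\le C_p/\delta$.

Thus, with probability at least $1-e^{-t\sqrt n}$, we have
$|\Delta_p|\le\delta$ on $\cN$. On this event $f\le L/2$ on $\cN$, so
both $f$ and $g$ are bounded by $L$ on the sphere. Being seminorms, they
are $L$-Lipschitz, and therefore $\Delta_p$ is $2pL^p$-Lipschitz on the
sphere. It follows that
$\sup_{S^{n-1}}|\Delta_p|\le(1+2pL^p)\delta=\eps$.
\end{proof}

\subsection{Further observations}

\begin{remark}
Paouris' inequality is used once, to bound $R$ in \eqref{good}, and plays
no part in Theorem \ref{sub}. An estimate of this kind is unavoidable:
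since $|X_1|^2\le\|\sum_iX_i\otimes X_i\|$, Theorem \ref{cov} with $N=n$
implies Lemma \ref{paouris}. No isoperimetric information is needed. In
particular, the proof is independent of the recent resolution of the
isoperimetric conjecture of Kannan, Lov\'asz and Simonovits (see
\cite{BKL}).
\end{remark}

\begin{remark}
Suppose only that $X$ is isotropic and satisfies \eqref{psi}. Keeping $R$
in the proof of Proposition \ref{finite}, we find that for $s\ge\sqrt n$,
with probability at least $1-e^{-s}$,
\[
 \Big\|\frac1N\sum_{i=1}^NX_i\otimes X_i-\Id\Big\|
 \le C(\psi)\Big(\frac s{\sqrt N}+\frac{s^2+\max_{i\le N}|X_i|^2}N\Big).
\]
So the argument also covers sub-exponential vectors of controlled length,
as considered in \cite{ALPT,ALPT2}.
\end{remark}

\end{document}
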